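# Iterated conditioning at every depth: functional completeness, zero probabilities, and p-entailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated conditional of Gilio and Sanfilippo preserves the basic laws of probability. We study it at every nesting depth, in the tower obtained by repeating the construction of the Boolean algebra of conditionals over a finite set of $n\ge 3$ constituents. First, we prove a functional completeness theorem. As functions of strictly positive probabilities of the constituents, the previsions of nested sentences are exactly the ratios $f/(f+g)$, where $f$ and $g$ are homogeneous polynomials of equal degree with nonnegative integer coefficients. Then, we allow zero probabilities. We show that a coherent conditional probability on the tower satisfies a product rule for odds, which strengthens the compound prevision theorem, if and only if it is induced by a non-Archimedean probability on the $n$ constituents. The resulting assessments are also the finitely additive ones which satisfy the compound prevision theorem and depend only on symbolic payoff tables. Within this class, the previsions up to a given depth do not in general determine the others. Finally, we show that p-entailment between nested sentences, in Adams' sense, is entailment over ranking functions, and we identify it with inclusion between finite unions of open rational polyhedral cones.

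## 1. Introduction

Conditional sentences can be negated, conjoined, and placed inside other conditionals, and a probabilistic theory of reasoning has to evaluate the results. For a simple conditional *if $H$ then $A$*, an answer is given by de Finetti's conditional event $A|H$ and its probability $P(A|H)$ ([1, 6]). Under coherence this answer is available also when $P(H)=0$ ([5]). Lewis' triviality results ([20]) show that an extension to nested sentences requires care.

Gilio and Sanfilippo ([11]) represent compound conditionals by random quantities with values in $[0,1]$; their conjunction agrees with earlier proposals in [17, 21]. They define iterated conditioning by the structure

$$\Box|\bigcirc=\Box\wedge\bigcirc+\mathbb P(\Box|\bigcirc)\,(1-\bigcirc),\tag{1}$$

where $\mathbb P$ denotes prevision (see also [12, 24]). Castronovo and Sanfilippo ([4]) compare eight notions of iterated conditioning. They find that only this one, denoted by $|_{gs}$, has all four of their basic properties, one of which is the compound prevision theorem $\mathbb P(\Box\wedge\bigcirc)=\mathbb P(\Box|\bigcirc)\mathbb P(\bigcirc)$. They propose to extend (1) to compound antecedents and consequents.

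A setting for this extension is available. The compound conditionals over a finite algebra form a finite Boolean algebra, on which probabilities have a canonical extension that agrees with the random quantity approach ([7, 8, 9]). The construction can therefore be repeated. It is applied twice in [3], and related stratified models based on infinite sequences appear in [2], following [26]. As far as we know, the theory obtained by unlimited repetition has not been described.

The purpose of this paper is to describe it, for any finite number $n\ge3$ of constituents. We answer three questions.

1. *Which random quantities are nested conditionals?* For strictly positive probabilities, they are exactly those whose values are ratios $f/(f+g)$ of homogeneous polynomials of equal degree with nonnegative integer coefficients (Theorem 1). This is an analogue of McNaughton's theorem for Łukasiewicz logic. For instance, some nested conditional has prevision $1/2$ whatever these probabilities are.

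2. *Which assessments are possible when zero probabilities are allowed?* We consider two sets of requirements which extend the compound prevision theorem in different ways. Each characterizes the assessments induced by non-Archimedean probabilities on the original constituents (Theorem 2). For these assessments, a conditional probability on the events does not in general determine the previsions of nested sentences. Nor do the previsions up to any fixed depth (Theorem 3).

3. *Which inferences are p-valid?* In Adams' sense, they are those valid for all ranking functions. From depth two on, the numerical values of the ranks matter, and not only their order (Theorem 4 and Remark 5).

Several ideas come from other fields. The functions in Theorem 1 are those which Mossel and Peres ([22], see also [23]) obtain from blocks of independent trials, generalizing von Neumann's fair coin ([27]), and Lemma 4 adapts their counting argument. In our setting there is a single experiment, and the new point is that nesting produces independent trials by itself. Non-Archimedean probabilities are known to represent conditional probabilities and to carry more information than these ([14, 15]). The closest antecedent of Theorem 2 is the characterization by Kohlberg and Reny ([18]) of consistent assessments in games through independent repetitions. Theorem 4 extends the ranked semantics of simple conditionals ([1, 13, 19]).

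One difference from [4] should be stated at the outset. Our assessments agree with $|_{gs}$ on $(B|K)|(A|H)$ when $P(A|H)>0$, but they may disagree when $P(A|H)=0$. Under either set of requirements this is unavoidable (Remark 4).

The paper is organized as follows. In Section 2 we recall the notions we need and define the tower. In Section 3 we prove functional completeness. Section 4 deals with zero probabilities and Section 5 with p-entailment. In Section 6 we summarize the results. One part of the proof of Theorem 2 is given in Appendix A.

## 2. Preliminary notions, results, and basic properties

In this section we recall coherent conditional probabilities and Boolean algebras of conditionals. Then we check that the tower realizes the structure (1) at every depth.

### 2.1. Events, conditional probabilities and odds

We write $AB$, $A\vee B$ and $\bar A$ for conjunction, disjunction and negation, and $\Omega$ for the sure event. A *coherent conditional probability* on a Boolean algebra assigns to each $A\neq\emptyset$ a finitely additive probability $Q(\cdot|A)$, such that $Q(A|A)=1$ and $Q(BD|A)=Q(B|A)Q(D|AB)$ whenever $AB\ne\emptyset$. On this domain these axioms are equivalent to coherence in the betting scheme ([5]).

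The *odds* between nonempty $X$ and $Y$ are

$$r(X,Y)=\frac{Q(X|X\vee Y)}{Q(Y|X\vee Y)}\in[0,\infty].$$

We have $r(Y,X)=1/r(X,Y)$, and $r(B,A)=Q(B|A)$ when $B\subseteq A$. We say that a product is *defined* unless its factors are $0$ and $\infty$. By conditioning on $X\vee Y\vee Z$ one checks that

$$r(X,Y)\,r(Y,Z)=r(X,Z)\quad\text{whenever the product is defined.}\tag{2}$$

### 2.2. The tower of conditionals

Throughout the paper $C_1,\dots,C_n$ are the constituents of a finite algebra of events, and $n\geq 3$. Let $\Omega_0=\{1,\dots,n\}$, let $\Omega_{k+1}$ be the set of all orderings of $\Omega_k$, and let $\mathcal A_k$ be the algebra of subsets of $\Omega_k$. We identify $X\in\mathcal A_k$ with the set of orderings whose first element lies in $X$. Then $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$.

The elements of $\mathcal A=\bigcup_k\mathcal A_k$ are called *sentences*. The *depth* of $X$ is the least $k$ with $X\in\mathcal A_k$.

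**Definition 1.** Given $A,B\in\mathcal A_k$, with $A\ne\emptyset$, the conditional $(B|A)_k\in\mathcal A_{k+1}$ is the set of orderings in which the first element belonging to $A$ also belongs to $B$.

The algebra $\mathcal A_{k+1}$ is the Boolean algebra of conditionals of $\mathcal A_k$, described through its atoms ([9]). Clearly $(B|A)_k=(AB|A)_k$, $A\,(B|A)_k=AB$, and $(B|\Omega)_k=B$.

Given an ordering $\sigma=(\sigma_1,\dots,\sigma_N)$ of $\Omega_k$, we set $S_i=\sigma_i\vee\dots\vee\sigma_N$. Then $\sigma=\bigwedge_i(\sigma_i|S_i)_k$. Hence every sentence of depth $k$ can be written from the events by means of Boolean connectives and at most $k$ nested bars.

Let $\Delta$ be the set of strictly positive probability vectors $p=(p_1,\dots,p_n)$. For $p\in\Delta$ we set $P_p(C_i)=p_i$ and we apply repeatedly the canonical extension of [9]:

$$P_p(\sigma)=\prod_{i=1}^N\frac{P_p(\sigma_i)}{P_p(S_i)}.\tag{3}$$

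This is the distribution of the order in which independent exponential clocks, with rates $P_p(\omega)$ for $\omega\in\Omega_k$, ring. We obtain a strictly positive probability $P_p$ on $\mathcal A$. We call $p\mapsto P_p(X)$ the *prevision function* of $X$.

The following property of (3) is standard.

**Lemma 1.** *Let $\Omega_k$ be partitioned into nonempty blocks. Given an ordering of $\Omega_k$, let $\xi_D$ be its first element in the block $D$, and let $\tau$ be the order in which the blocks first appear. Under $P_p$, the variables $\xi_D$ and $\tau$ are mutually independent, and $\xi_D$ has distribution $P_p(\cdot|D)$.*

*Proof.* Within a block $D$, the identity of the first clock to ring has distribution $P_p(\cdot|D)$ and is independent of its ringing time. Different blocks are independent, and $\tau$ is a function of their first ringing times. ∎

**Definition 2.** Let $\emptyset\neq A\in\mathcal A_k$. A sentence is *blind to $A$* at level $k$ if it is a Boolean combination of conditionals $(D|H)_k$ in which each of $D$ and $H$ either contains $A$ or is incompatible with $A$.

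For example, $\Omega$, $A$, and every $E\in\mathcal A_k$ with $E\subseteq\bar A$ are blind to $A$. Take as blocks $A$ and the atoms outside $A$. Then a blind sentence depends only on $\tau$, and Lemma 1 gives

$$P_p\big(E\,(B|A)_k\big)=P_p(E)\,P_p(B|A)\quad\text{if $E$ is blind to $A$ at level $k$.}\tag{4}$$

In particular, $P_p((B|A)_k)=P_p(B|A)$.

### 2.3. Numerical interpretation of a sentence

The *table* of a sentence $X$ is

$$t_X=\big(P_p(X|C_1),\dots,P_p(X|C_n)\big),$$

regarded as a vector of functions of $p\in\Delta$. It lists the payoffs of a random quantity on the original constituents, whose prevision is $P_p(X)$. At depth one these are the random quantities of [7]. In particular, the table of $(A|H)_0(B|K)_0$ is the conjunction of [11].

By applying (4) with $E=C_i\bar A$, we obtain

$$t_{(B|A)_k}=t_{AB}+P_p(B|A)\,(1-t_A).\tag{5}$$

Thus (1) holds for all sentences, and the table of $((B|K)_0\,|\,(A|H)_0)_1$ is $(B|K)|_{gs}(A|H)$. The sentence $(B|A)_k$ depends in general on $k$, but its table does not.

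## 3. Functional completeness

In this section we determine all the tables and all the prevision functions.

A *form* is a homogeneous polynomial in $p_1,\dots,p_n$ with nonnegative integer coefficients; the zero polynomial is a form of every degree. We write $p^u=p_1^{u_1}\cdots p_n^{u_n}$. Let $\mathcal R$ be the set of functions $f/h$ on $\Delta$ such that $f$ and $h-f$ are forms of the same degree $d\ge1$ and $h\ne0$. The set $\mathcal R$ is closed under products and under $g\mapsto1-g$.

We denote by $\log^*t$ the number of times $\log_2$ must be applied to $t$ to reach a value at most $1$, and we set $\ell=\log^*(4n^2)$.

**Theorem 1.** *Let $n\ge3$.*

*(a) The tables of sentences are exactly the elements of $\mathcal R^n$, and their prevision functions are exactly the elements of $\mathcal R$.*

*(b) Let $f/h\in\mathcal R$, where $h$ has degree $d$ and coefficients at most $L$. Then $f/h$ is the prevision function of a sentence of depth at most $\log^*(d+L)+3$. On the other hand, every sentence with prevision function $p_1^d$ has depth at least $\log^*d-\ell$.*

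The hypothesis on $n$ is necessary, because for $n=2$ every $\Omega_k$ has two elements. The next example shows the mechanism of the proof.

**Example 1.** Let $\alpha=(C_2|C_2\vee C_3)_0$, $\beta=(\alpha|C_1)_1$ and $\gamma=(\alpha|\bar C_1)_1$. By (4), $\alpha$ is independent of $C_1$. Then, by Lemma 1, $\beta$ and $\gamma$ are independent and have the same probability. Therefore $(\beta\,|\,\beta\bar\gamma\vee\bar\beta\gamma)_2$ has prevision $1/2$ for every $p\in\Delta$.

### 3.1. Previsions as ratios of forms

**Lemma 2.** *For each $k$ there are nonzero forms $w_\omega$, $\omega\in\Omega_k$, of a common degree $d_k\geq1$, such that $P_p(X)=w_X/w_\Omega$ for all $X\in\mathcal A_k$, where $w_X=\sum_{\omega\in X}w_\omega$. Moreover, $\log^*(d_k+3)\le k+\ell$.*

*Proof.* For $k=0$ we take $w_i=p_i$. Given the forms at level $k$, let $W$ be the product of the $w_S$ over all nonempty $S\subseteq\Omega_k$. For $\sigma\in\Omega_{k+1}$ we set

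$$w_\sigma=W\prod_i\frac{w_{\sigma_i}}{w_{S_i}}.$$

The sets $S_i$ are distinct, so $w_\sigma$ is a nonzero form. Its degree is $d_{k+1}=(2^{|\Omega_k|}-1)d_k$. By (3), $P_p(\sigma)=w_\sigma/W$, and hence $\sum_\sigma w_\sigma=W$.

The numbers $m_k=\max\{|\Omega_k|,d_k\}\ge3$ satisfy $m_{k+1}\le2^{m_k^2}$. Then $a_k=4m_k^2$ satisfies $a_{k+1}\le2^{a_k}$. The bound follows because $a_0=4n^2$ and $d_k+3\le a_k$. ∎

### 3.2. Independent trials from a single experiment

Let $Y_0$ be the index of the true constituent. We set $s_3=n$ and $s_{k+1}=n^{s_k}$.

**Lemma 3.** *For each $k\ge3$ there are functions $Y_1,\dots,Y_{s_k}:\Omega_k\to\{1,\dots,n\}$ such that, for every $p\in\Delta$, the variables $Y_0,Y_1,\dots,Y_{s_k}$ are independent under $P_p$ and have distribution $p$.*

*Proof.* For $\sigma\in\Omega_1$, let $a(\sigma)$ be its first element in $\{2,\dots,n\}$ and let $b(\sigma)$ be its first element in $\{1,2\}$. By (4),

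$$P_p(a=j\,|\,C_1)=\frac{p_j}{1-p_1}\quad(j\ge2),\qquad P_p(b=i\,|\,C_3)=\frac{p_i}{p_1+p_2}\quad(i\le2).$$

We apply Lemma 1 to the partition of $\Omega_1$ into $C_1,\dots,C_n$. The variables $a'=a(\xi_{C_1})$ and $b'=b(\xi_{C_3})$ on $\Omega_2$ have the two distributions above, and $a',b',Y_0$ are independent.

Let $G=(b'=2)\vee(b'=1,\,a'=2)$. On $G$ we define $\Lambda=a'$ if $b'=2$, and $\Lambda=1$ otherwise. For every $i=1,\dots,n$,

$$P_p\big(G\wedge(\Lambda=i)\big)=\frac{p_2\,p_i}{(p_1+p_2)(1-p_1)}.$$

Hence $\Lambda$ has distribution $p$ conditionally on each $GC_j$.

We now apply Lemma 1 to the partition of $\Omega_2$ into the sentences $GC_j$ and $\bar GC_j$. The variables $Y_j=\Lambda(\xi_{GC_j})$, $j=1,\dots,n$, have distribution $p$. They are independent of each other and of $\tau$, which determines $Y_0$. This proves the case $k=3$.

Assume that $Y_0,\dots,Y_s$, with $s=s_k$, are given on $\Omega_k$. The values of $(Y_0,\dots,Y_{s-1})$ partition $\Omega_k$ into $n^s$ nonempty blocks $D$, and $Y_s$ has distribution $p$ conditionally on each block. By Lemma 1, the $n^s$ variables $Y_s(\xi_D)$ on $\Omega_{k+1}$ have distribution $p$, and together with $Y_0$ they are independent. ∎

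### 3.3. Partitions with prescribed probabilities

**Lemma 4.** *Let $f_1,\dots,f_m$ be forms of degree $d\ge1$ whose sum $h$ is nonzero and has coefficients at most $L$.*

*(a) There is a partition of $\Omega$ into (possibly empty) sentences $Z_1,\dots,Z_m$, of depth at most $\log^*(d+L)+3$, such that $P_p(Z_j|C_i)=f_j/h$ for all $i$, $j$ and $p$.*

*(b) For every $l$ there is a partition $Z_1',\dots,Z_m'$ such that $P_p(EZ'_j)=P_p(E)\,f_j/h$ for all $E\in\mathcal A_l$, all $j$ and all $p$.*

*Proof.* (a) Let $k=\log^*(d+L)+2\ge3$. Then $s_k\ge d+L$, so Lemma 3 provides $Y_1,\dots,Y_{d+L}$ on $\Omega_k$.

For each monomial $p^u$ of $h$, we fix a word of length $d$ in which each letter $i$ occurs $u_i$ times. We append to it each of the $L$ words made of one letter $2$ and $L-1$ letters $1$. This gives $L$ outcomes of $(Y_1,\dots,Y_{d+L})$, each of probability $\pi p^u$, where $\pi=p_1^{L-1}p_2$. Different monomials give different outcomes.

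We form disjoint sets $F_1,\dots,F_m$ by giving to $F_j$, for each $u$, as many of these outcomes as the coefficient of $p^u$ in $f_j$. Then $P_p(F_j|C_i)=\pi f_j$.

Let $F=\bigvee_jF_j$ and $Z_j=(F_j|F)_k$. These sentences partition $\Omega$ and, by (5),

$$P_p(Z_j|C_i)=\pi f_j+\frac{f_j}{h}(1-\pi h)=\frac{f_j}{h}.$$

(b) By increasing $l$, we may assume that all the $Z_j$ belong to $\mathcal A_l$. We set

$$Z'_j=\bar C_1\,(Z_j|C_1)_l\ \vee\ C_1\,(Z_j|\bar C_1)_l.$$

The claim follows by applying (4) to $E\bar C_1$ and to $EC_1$. ∎

*Proof of Theorem 1.* By Lemma 2, $P_p(X)=w_X/w_\Omega$ and $P_p(X|C_i)=w_{XC_i}/w_{C_i}$ belong to $\mathcal R$.

Conversely, let $g=f/h\in\mathcal R$. Lemma 4(a), applied to $f$ and $h-f$, gives a sentence $X_g$ with table $(g,\dots,g)$, and hence with prevision function $g$, within the stated depth. Moreover, $\bigvee_iC_iX_{g_i}$ has table $(g_1,\dots,g_n)$.

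Finally, assume that $X\in\mathcal A_k$ has prevision function $p_1^d$. By homogeneity, $p_1^d\,w_\Omega=(p_1+\dots+p_n)^d\,w_X$ as polynomials. Then $(p_1+\dots+p_n)^d$ divides $w_\Omega$. Thus $d\le d_k$, and $\log^*d\le k+\ell$ by Lemma 2. ∎

**Remark 1.** By Pólya's theorem, $\mathcal R$ contains every ratio $f/h$ of homogeneous integer polynomials of equal degree with $0<f<h$ on the closed simplex. It does not contain every rational function from $\Delta$ to $(0,1)$ with rational coefficients ([23]).

**Remark 2.** Let $X$ have the constant table $1/2$. Then $X$ and $\bar X$ have the same table, while $X\wedge X$ and $X\wedge\bar X$ do not. Therefore conjunction in the tower is not an operation on random quantities, even when their values are known as functions of $p$.

## 4. Assessments with zero probabilities

In this section we characterize the assessments on $\mathcal A$ which extend the previous theory to zero probabilities. Then we examine how much information they contain.

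### 4.1. The product rule for odds

When the antecedent has probability zero, the compound prevision theorem reduces to $0=0$. It remains informative if we compare two of its instances by means of odds.

**Definition 3.** A *test* is a pair $(E,\alpha)$, where $\alpha=(B|A)_k$ with $\emptyset\ne B\subseteq A$, and $E\neq\emptyset$ is blind to $A$ at level $k$. A coherent conditional probability on $\mathcal A$ satisfies the *product rule for odds* if, for any two tests, at equal or different levels,

$$r(E\alpha,E'\alpha')=r(E,E')\,r(\alpha,\alpha')\quad\text{whenever the product is defined.}\tag{6}$$

Notice that $E\alpha\neq\emptyset$ by (4). When $E$ and $E'$ are the two antecedents, (6) is the quotient of two instances of the compound prevision theorem.

By choosing $E'=E$ and $\alpha'=(E|E)_{k+1}=\Omega$, we obtain

$$Q(\alpha|E)=Q(\alpha|\Omega).\tag{7}$$

For $E=A$, this says that the probability of the conditional is the conditional probability. For $E\subseteq\bar A$, it says that the bet is worth its price where the antecedent is false.

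### 4.2. The representation theorem

Given $c\in(0,\infty)^n$ and $\kappa\in\mathbb R^n$, we denote by $p(c,\kappa,\varepsilon)$ the element of $\Delta$ proportional to $(c_1\varepsilon^{\kappa_1},\dots,c_n\varepsilon^{\kappa_n})$.

By a *non-Archimedean probability* we mean a vector $p^*$ of $n$ positive elements, with sum $1$, of an ordered field containing $\mathbb R$; real vectors are included. Formula (3) then defines $P_{p^*}$. We write $\operatorname{st}$ for the standard part, with value $\infty$ on positive infinite elements.

**Theorem 2.** *Let $n\ge3$. For a function $\mathbb P:\mathcal A\to[0,1]$ the following conditions are equivalent.*

*(i) $\mathbb P=Q(\cdot|\Omega)$ for a coherent conditional probability $Q$ on $\mathcal A$ which satisfies the product rule for odds.*

*(ii) $\mathbb P$ is a finitely additive probability, $\mathbb P(AB)=\mathbb P((B|A)_k)\,\mathbb P(A)$ for every conditional, and $\mathbb P(X)=\mathbb P(Y)$ whenever $t_X=t_Y$.*

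*(iii) For every $k$ there are $c\in(0,\infty)^n$ and $\kappa\in\mathbb Z^n$ such that $\mathbb P(X)=\lim_{\varepsilon\downarrow0}P_{p(c,\kappa,\varepsilon)}(X)$ for all $X\in\mathcal A_k$.*

*(iv) There is a non-Archimedean probability $p^*$ such that $\mathbb P(X)=\operatorname{st}P_{p^*}(X)$ for all $X\in\mathcal A$.*

*In this case $Q(B|A)=\mathbb P((B|A)_k)$. Moreover, $p^*$ and $q^*$ induce the same $\mathbb P$ if and only if $\operatorname{st}((p^*)^u)=\operatorname{st}((q^*)^u)$ for every $u\in\mathbb Z^n$ with $\sum_iu_i=0$.*

We call these functions *admissible assessments*. The proof uses a known fact on the nonnegative points of toric varieties (see [10]), which we prove for completeness.

**Lemma 5.** *Let $u_1,\dots,u_m\in\mathbb Z^e$ and $y_1,\dots,y_m\in[0,\infty)$. Assume that $\prod_jy_j^{a_j}=\prod_jy_j^{b_j}$, with $0^0=1$, for all nonnegative integers $a_j,b_j$ such that $\sum_ja_ju_j=\sum_jb_ju_j$. Then there are $c\in(0,\infty)^e$ and $\kappa\in\mathbb Z^e$ such that $c^{u_j}\varepsilon^{\langle\kappa,u_j\rangle}\to y_j$ as $\varepsilon\downarrow0$, for every $j$.*

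*Proof.* Let $J=\{j:y_j>0\}$. We look for $\kappa\in\mathbb Z^e$ with $\langle\kappa,u_j\rangle=0$ for $j\in J$ and $\langle\kappa,u_j\rangle>0$ for $j\notin J$.

Suppose that there is none. Gordan's theorem of the alternative, applied in $\mathbb Q^e$ modulo the span of $\{u_j:j\in J\}$, gives an integer relation

$$\sum_{j\notin J}a_ju_j=\sum_{j\in J}b_ju_j,$$

where the $a_j$ are nonnegative and not all zero. We move the terms with $b_j<0$ to the left. The hypothesis then equates zero with a positive number, a contradiction.

By the hypothesis, the numbers $\log y_j$, $j\in J$, satisfy every integer linear relation satisfied by the corresponding $u_j$. As the $u_j$ are integer vectors, the same holds for real relations. Hence $\log y_j=\langle\lambda,u_j\rangle$ on $J$ for some $\lambda\in\mathbb R^e$, and we take $c_i=\exp\lambda_i$. ∎

*Proof of Theorem 2.* The implication (i)$\Rightarrow$(iii) is proved in Appendix A.

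**(iii)$\Rightarrow$(iv).** For each $k\ge1$ we choose $p^{(k)}\in\Delta$ such that $P_{p^{(k)}}$ and $\mathbb P$ differ by less than $1/k$ on the finite set $\mathcal A_k$. The class of this sequence in a nonprincipal ultrapower of $\mathbb R$ is the required $p^*$.

**(iv)$\Rightarrow$(i) and (ii).** By Lemma 2 and homogeneity, equation (4) and any equality of prevision functions amount to polynomial identities. Hence they also hold at $p^*$. Equal tables give equal prevision functions, so (ii) follows by taking standard parts.

The function $Q(B|A)=\operatorname{st}(P_{p^*}(AB)/P_{p^*}(A))$ is a coherent conditional probability, with odds $r(X,Y)=\operatorname{st}(P_{p^*}(X)/P_{p^*}(Y))$. For every test we have $P_{p^*}(E\alpha)=P_{p^*}(E)P_{p^*}(\alpha)$. This gives (6).

**(ii)$\Rightarrow$(iii).** For $g\in\mathcal R$ we set $\varphi(g)=\mathbb P(X_g)$, where $X_g$ has table $(g,\dots,g)$. This is well defined by Theorem 1 and (ii).

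We first show that $\mathbb P(X)=\varphi(g)$ for every $X$ with prevision function $g$. By Lemma 4(b) there is a sentence $Z$ which, under every $P_p$, has probability $1/2$ and is independent of an algebra $\mathcal A_l$ containing $X$ and $X_g$. For $E\in\mathcal A_l$, both $EZ$ and $E\bar Z$ have table $t_E/2$. Hence

$$\mathbb P(EZ)=\mathbb P(E\bar Z)=\mathbb P(E)/2.$$

In particular $\mathbb P(Z)=1/2$, and the compound prevision theorem gives $\mathbb P((X|Z)_j)=\mathbb P(X)$ for large $j$. By (5), the table of $(X|Z)_j$ is $t_X/2+g/2$, which is also the table of $XZ\vee X_g\bar Z$. Therefore $\mathbb P(X)=\mathbb P(X)/2+\varphi(g)/2$, that is, $\mathbb P(X)=\varphi(g)$.

Next, let $g,g'\in\mathcal R$, with $g'\neq0$. By Lemma 4(b) we choose $Z$ independent of $X_g$, with prevision function $g'$. Then $X_gZ$ and $(X_g|Z)_j$ have prevision functions $gg'$ and $g$, respectively. The compound prevision theorem gives

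$$\varphi(gg')=\varphi(g)\varphi(g').\tag{8}$$

We now fix $k$ and write $h=w_\Omega=\sum_{u\in U}h_up^u$, with every $h_u>0$. We set $y_u=\varphi(p^u/h)$. We apply Lemma 4(a) to the list which contains $h_u$ copies of each $p^u$.

For $X\in\mathcal A_k$, the coefficients $w_{X,u}$ of $w_X$ satisfy $w_{X,u}\le h_u$. Hence a union of parts of this partition has the same prevision function as $X$. By additivity,

$$\mathbb P(X)=\sum_{u\in U}w_{X,u}\,y_u.\tag{9}$$

Suppose that $\sum a_uu=\sum b_uu$, with nonnegative integers $a_u,b_u$. All the $u$ have the same positive degree, so $\sum a_u=\sum b_u$. Thus $\prod(p^u/h)^{a_u}=\prod(p^u/h)^{b_u}$ and, by (8), the $y_u$ satisfy the hypothesis of Lemma 5.

We obtain a curve $q(\varepsilon)=(c_i\varepsilon^{\kappa_i})_i$ with $q(\varepsilon)^u\to y_u$ for all $u\in U$. By (9), $w_X(q(\varepsilon))\to\mathbb P(X)$ and $w_\Omega(q(\varepsilon))\to1$. Condition (iii) follows by homogeneity.

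**The last assertions.** The formula for $Q$ follows from (7), and it is trivial when $AB=\emptyset$.

Every $u$ with zero sum can be written as $a-b$, where $p^a$ and $p^b$ are monomials of the same positive degree. By Theorem 1, $p^a/(p^a+p^b)$ is a prevision function. Hence $\mathbb P$ determines $\operatorname{st}((p^*)^u)$.

Conversely, given a prevision function $f/h$, we divide $f$ and $h$ by a monomial of $h$ which is largest at $p^*$. Both become linear combinations of powers $p^u$ with $\sum u_i=0$ and $\operatorname{st}((p^*)^u)\le1$, and the denominator has standard part at least $1$. Hence these standard parts determine $\operatorname{st}(f(p^*)/h(p^*))$. ∎

Condition (ii) is preserved by pointwise limits. Together with the proof of (iii)$\Rightarrow$(iv), this shows that *the admissible assessments are exactly the pointwise limits of sequences of probabilities $P_p$, $p\in\Delta$*.

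**Remark 3 (Basic properties).** For an admissible assessment, $\mathbb P((B|A)_k)$ is a coherent conditional probability on a Boolean algebra. Hence the laws of conditional probability hold with arbitrary sentences in place of events. This covers the compound prevision theorem, the inequalities in property P4 of [4], both versions of Bayes' rule considered there, Modus Ponens, and two-premise centering. Moreover, every coherent conditional probability on $\mathcal A_0$ has an admissible extension: in (iii), let $\kappa_i$ be the zero-layer of $C_i$ ([5]) and let $c_i$ be its probability within that layer.

**Remark 4 (Comparison with $|_{gs}$).** Let $A,B,H,K$ be events, with $x=Q(A|H)$ and $y=Q(B|K)$. By passing to the limit, an admissible assessment gives to $(A|H)_0(B|K)_0$ the prevision found in [11], namely

$$z=Q(AHBK|H\vee K)+x\,Q(\bar HBK|H\vee K)+y\,Q(AH\bar K|H\vee K).$$

When $x>0$, the iterated conditional has prevision $z/x$, as it does for $|_{gs}$.

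When $x=0$, the procedure of [4] substitutes this value in the table and then discards the constituents on which the price $\mu$ is returned. For $H|(A|H)$ the table becomes $AH+\mu(1-AH)$, which gives $\mu=1$. However, the prevision function of $H|(A|H)$ is $P_p(H)$, so every admissible assessment gives $\mathbb P(H)$. Thus, when $\mathbb P(H)<1$, that procedure is incompatible both with (i) and with (ii).

### 4.3. No finite depth is sufficient

If $\mathbb P(C_i)=p_i>0$ for all $i$, then (iv) gives $\mathbb P=P_p$. In general, by (3), the conditional probability on the events determines an admissible assessment on $\mathcal A_1$. This fails already at depth two.

**Example 2.** Let $n=3$, $X=C_1(C_3|C_2\vee C_3)_0$, $Y=C_2(C_1|C_1\vee C_3)_0$, and $W=(X|X\vee Y)_1$. By (4),

$$\frac{P_p(X)}{P_p(Y)}=\frac{p_3(p_1+p_3)}{p_2(p_2+p_3)}.$$

Consider the curves proportional to $(1,\varepsilon,\varepsilon^3)$, $(1,\varepsilon,c\varepsilon^2)$ and $(1,\varepsilon^2,\varepsilon^3)$. In the limit they induce the same conditional probability on the events. The limiting previsions of $W$ are $0$, $c/(1+c)$ and $1$, respectively.

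The same indeterminacy recurs beyond every depth.

**Theorem 3.** *Let $n\ge3$. For every $k$ there are a sentence $X$ of depth at most $k+\ell+3$ and admissible assessments $\mathbb P_\theta$, $\theta\in[0,1]$, which coincide on $\mathcal A_k$ and satisfy $\mathbb P_\theta(X)=\theta$.*

*Proof.* For $c>0$ and an integer $m>d_k$, consider the limit of $P_p$ along the curve proportional to $(1,\varepsilon,c\varepsilon^m,1,\dots,1)$. It is admissible by Theorem 2.

A monomial $p^u$ of degree $d_k$ becomes $c^{u_3}\varepsilon^{u_2+mu_3}$. As $u_2<m$, the dominant monomials of $w_\Omega$ are those for which $(u_3,u_2)$ is lexicographically least. They share the factor $c^{u_3}$, which cancels in $w_Y/w_\Omega$ for $Y\in\mathcal A_k$. Hence the limit on $\mathcal A_k$ depends neither on $c$ nor on $m$.

Let $d=d_k+2$. By Theorem 1 and Lemma 2, there is a sentence $X$ of depth at most $\log^*(d+1)+3\le k+\ell+3$ with prevision function

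$$\frac{p_1^{d-1}p_3}{p_1^{d-1}p_3+p_2^d}.$$

Its limit is $0$ for $m=d+1$, it is $c/(1+c)$ for $m=d$, and it is $1$ for $m=d-1$. ∎

## 5. P-entailment and ranking functions

In this section we characterize the p-valid inferences among sentences of any depth. We use Adams' original definition ([1]), and we do not require the premises to be p-consistent.

**Definition 4.** The sentences $X_1,\dots,X_m$ *p-entail* $Y$ if for every $\delta>0$ there is $\eta>0$ such that, for all $p\in\Delta$, the inequalities $P_p(X_j)\ge1-\eta$, $j=1,\dots,m$, imply $P_p(Y)\ge1-\delta$.

A vector $\kappa\in\mathbb R^n$ defines a ranking function ([25]) on $\mathcal A$ by the recursion

$$\kappa(C_i)=\kappa_i-\min_j\kappa_j,\qquad\kappa(X)=\min_{\omega\in X}\kappa(\omega),\qquad\kappa(\sigma)=\sum_i\big(\kappa(\sigma_i)-\kappa(S_i)\big),$$

with $\kappa(\emptyset)=\infty$. Formula (3) contains no subtraction. Hence, by induction on the depth, for every $X\neq\emptyset$ and every $c$ the probability $P_{p(c,\kappa,\varepsilon)}(X)$ is asymptotic to a positive constant times $\varepsilon^{\kappa(X)}$. In particular, $\kappa(X)$ does not depend on the level at which it is computed.

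We say that $\kappa$ *accepts* $X$ if $\kappa(\bar X)>0$, and we denote by $\operatorname{Acc}(X)\subseteq\mathbb R^n$ the set of such vectors. Then

$$\kappa\in\operatorname{Acc}(X)\iff\lim_{\varepsilon\downarrow0}P_{p(c,\kappa,\varepsilon)}(X)=1.\tag{10}$$

A *region* is a finite union of finite intersections of sets $\{\kappa:\langle\kappa,u\rangle>0\}$, where $u\in\mathbb Z^n$ and $\sum_iu_i=0$. We include $\emptyset$ and $\mathbb R^n$.

**Theorem 4.** *Let $n\ge3$.*

*(a) The following conditions are equivalent:*

1. *$X_1,\dots,X_m$ p-entail $Y$;*
2. *every admissible assessment with $\mathbb P(X_1)=\dots=\mathbb P(X_m)=1$ has $\mathbb P(Y)=1$;*
3. *$\bigcap_j\operatorname{Acc}(X_j)\subseteq\operatorname{Acc}(Y)$.*

*(b) The sets $\operatorname{Acc}(X)$ are exactly the regions.*

*Consequently, the sentences modulo mutual p-entailment form a lattice isomorphic to the lattice of regions, and p-entailment is decidable.*

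*Proof.* (a) Condition 1 implies condition 2, because admissible assessments are limits of probabilities $P_p$.

If condition 1 fails, there is a sequence in $\Delta$ along which the probabilities of the premises tend to $1$, while that of $Y$ stays below some $1-\delta$. As $\mathcal A$ is countable, a subsequence converges on every sentence. Its limit is admissible and violates condition 2.

By (10), condition 2 implies condition 3. For the converse, we apply Theorem 2(iii) at a depth containing the premises and the conclusion, and we use (10) again.

(b) Let $X$ have prevision function $f/(f+g)$, where $f$ and $g$ are forms. By (10),

$$\operatorname{Acc}(X)=\bigcup_a\bigcap_b\{\kappa:\langle\kappa,b-a\rangle>0\},$$

where $p^a$ ranges over the monomials of $f$ and $p^b$ over those of $g$. This is a region.

Conversely, by Theorem 1, the set $\{\kappa:\langle\kappa,b-a\rangle>0\}$ is obtained from a sentence with prevision function $p^a/(p^a+p^b)$. If two regions are obtained from $g_1,g_2\in\mathcal R$, then by (10) their intersection is obtained from $g_1g_2$ and their union from $1-(1-g_1)(1-g_2)$. Both functions belong to $\mathcal R$. The regions $\emptyset$ and $\mathbb R^n$ are obtained from the sentences $\emptyset$ and $\Omega$.

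Finally, the forms of Lemma 2 are computable, and inclusion between regions reduces to finitely many systems of linear inequalities. ∎

**Remark 5.** A sentence of depth at most one is accepted by $\kappa$ if and only if it contains every ordering of the constituents by nondecreasing rank. Only the order of the ranks matters there, as in [19]. In Example 2, instead, $W$ is accepted by $(0,2,3)$ and not by $(0,1,3)$.

By Theorem 4(b), two vectors accept the same sentences if and only if they have positive scalar product with the same integer vectors of zero sum. By density, this means that they differ by a positive factor and an additive constant. Thus the accepted nested conditionals measure ranks on a ratio scale. Hild and Spohn ([16]) obtain a measurement result of this kind from iterated belief contraction.

## 6. Conclusions

We studied the structure (1) at every depth, in the tower of Boolean algebras of conditionals over $n\ge3$ constituents. Table 1 compares the results with the corresponding facts for conditional events.

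| | Conditional events | Sentences of every depth |
|---|---|---|
| Prevision functions on $\Delta$ | $P_p(AH)/P_p(H)$ | all of $\mathcal R$ (Theorem 1) |
| Data which fix an admissible assessment | the ratios $\operatorname{st}(p^*_i/p^*_j)$ | all $\operatorname{st}((p^*)^u)$ with $\sum u_i=0$ (Theorem 2) |
| Semantics of p-entailment | the order of the ranks | ranks up to scale (Theorem 4) |

*Table 1. Simple and iterated conditioning.*

The basic laws considered in [4] hold at every depth for admissible assessments. What changes is the information which an assessment contains. Conditional events compare the probabilities of two events, while nested conditionals compare arbitrary products of such probabilities.

Three questions remain open here. The first is to classify the assessments of every depth which keep the procedure of [4] for antecedents of prevision zero. The second is the complexity of p-entailment in terms of the length of the formulas. The third is the extension of Theorem 2 to infinite algebras of events.

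## Appendix A. Proof of Theorem 2, (i)$\Rightarrow$(iii)

Let $Q$ satisfy the product rule for odds. We construct an abelian group in which formula (3) holds exactly, and then we apply Lemma 5.

**Step 1. Magnitudes.** We extend the odds to pairs $(s,X)$, with $s>0$ real and $X\ne\emptyset$, by setting

$$r\big((s,X),(s',X')\big)=\frac{s}{s'}\,r(X,X').$$

By (2), having odds $1$ is an equivalence relation, and $r$ is well defined on the set $M$ of its classes. We denote the class of $(s,X)$ by $s[X]$. The positive reals act on $M$ by multiplication.

If $X\in\mathcal A_j$ is nonempty, some atom $\omega\subseteq X$ of $\mathcal A_j$ has $Q(\omega|X)>0$. Hence, for all large $j$, any given element of $M$ has the form $s[\omega]$, with $\omega\in\Omega_j$.

**Step 2. Moving a conditional to another antecedent.** Let $\emptyset\neq B\subseteq A$. The tests $(A,(B|A)_k)$ and $(A,(B|A)_l)$ both have conjunction $B$. By (6), the class $x=[(B|A)_k]$ does not depend on $k$. We say that $A$ *carries* $x$.

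Let $D\neq\emptyset$ be incompatible with $A$, and let $B'=D\,(B|A)_l$, with $l$ large. The tests $(D,(B|A)_l)$ and $(D,(B'|D)_{l+1})$ both have conjunction $B'$. By (6), $D$ also carries $x$.

We call $x$ a *factor* if it is carried by some $A\ne\Omega$. Then $x$ is carried by every nonempty $D\subseteq\bar A$. By repeating the argument from $\bar A$, it is also carried by every nonempty $D\subseteq A$. In particular, for all large $j$, it is carried by every atom of $\mathcal A_j$.

**Step 3. Commuting operators.** Given a factor $x$ and $y\in M$, we choose a test $(E,\alpha)$ with $[\alpha]=x$ and $y=s[E]$. Such a test exists by Steps 1 and 2: we take as $E$ a suitable atom, and as antecedent another atom of the same algebra. We set

$$T_xy=s[E\alpha].$$

By (6) with $r(\alpha,\alpha')=1$, this does not depend on the choices, and $r(T_xy,T_xy')=r(y,y')$. Clearly $T_x$ commutes with the positive reals.

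Let $x'$ be another factor. For large $j$ we write $y=s[E]$, with $E\in\Omega_j$. As $|\Omega_j|\ge3$, there are two further distinct atoms $A$ and $A'$, which carry $x$ and $x'$. Let $\alpha$ and $\alpha'$ be the corresponding conditionals, taken at a common level. Then $E\alpha$ is blind to $A'$, and $E\alpha'$ is blind to $A$. Therefore

$$T_{x'}T_xy=s[E\alpha\alpha']=T_xT_{x'}y.$$

**Step 4. The group.** Let $\mathcal G$ be the commutative monoid of maps of $M$ generated by the $T_x$ and the positive reals. Its elements preserve $r$, and hence they are injective. Thus $\mathcal G$ is cancellative and embeds in its group of fractions $\Gamma$.

For any $y,y'\in M$ there are $f,f'\in\mathcal G$ with $fy=f'y'$. Indeed, by Step 1 it suffices to consider $y=[\omega]$ and $y'=[\omega']$, with $\omega,\omega'\in\Omega_j$. As $A=\omega\vee\omega'\ne\Omega$, the classes $x=[(\omega|A)_j]$ and $x'=[(\omega'|A)_j]$ are factors, and

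$$T_{x'}[\omega]=T_{x'}T_x[A]=T_x[\omega'].$$

With such $f$ and $f'$, for all $g,g'\in\mathcal G$ we have

$$r(gy,g'y)=r(gfy,g'fy)=r(gf'y',g'f'y')=r(gy',g'y').$$

So $r(gy,g'y)$ does not depend on $y$. In particular, two elements of $\mathcal G$ which agree at one point are equal. The value is also unchanged when $g$ and $g'$ are multiplied by a common element of $\mathcal G$. Hence

$$\rho(g/g')=r(gy,g'y)$$

defines a function $\rho:\Gamma\to[0,\infty]$.

We have $\rho(\gamma^{-1})=1/\rho(\gamma)$, and $\rho(\gamma)=1$ if and only if $\gamma=1$. By (2), $\rho(\gamma\gamma')=\rho(\gamma)\rho(\gamma')$ when both factors are finite. It follows that $\Gamma$ is torsion-free: if $\gamma^m=1$, we may assume that $\rho(\gamma)\le1$, and then $\rho(\gamma)^m=1$.

For $X\neq\emptyset$ we set $v(X)=g'/g$, where $g[X]=g'[\Omega]$. If also $f[X]=f'[\Omega]$, then $fg'$ and $gf'$ agree at $[\Omega]$. So $v$ is well defined. Directly from the definitions,

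$$v(\Omega)=1,\qquad\rho\big(v(X)/v(Y)\big)=r(X,Y),\qquad[Y]=g[X]\ \Rightarrow\ v(Y)=g\,v(X).$$

Let $(E,\alpha)$ be a test, with $\alpha=(B|A)_j$ and $A\neq\Omega$, and let $x=[\alpha]$. Then $[E\alpha]=T_x[E]$ and $[B]=T_x[A]$. Hence

$$v(E\alpha)=v(E)\,\frac{v(B)}{v(A)}.\tag{11}$$

Given $\sigma\in\Omega_{j+1}$ and $i\geq2$, the sentence $\bigwedge_{l<i}(\sigma_l|S_l)_j$ is nonempty and blind to $S_i$, and $S_i\ne\Omega$. Starting from $(\sigma_1|S_1)_j=\sigma_1$ and applying (11) repeatedly, we obtain

$$v(\sigma)=\prod_i\frac{v(\sigma_i)}{v(S_i)}.\tag{12}$$

**Step 5. The curve.** We fix $k$. The elements $v(X)$, with $\emptyset\ne X\in\mathcal A_k$, generate a finitely generated torsion-free abelian group, which we identify with $\mathbb Z^e$.

We apply Lemma 5 to the elements $v(B)/v(A)$, for $\emptyset\ne B\subseteq A$ in $\mathcal A_k$, and to the numbers $\rho(v(B)/v(A))=Q(B|A)$. Its hypothesis holds because $\rho$ is multiplicative on finite values.

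We obtain a homomorphism from $\mathbb Z^e$ to the multiplicative group of the functions $a\varepsilon^b$, with $a>0$ and $b\in\mathbb Z$. Denoting by $m_X(\varepsilon)$ the image of $v(X)$, we have

$$m_\Omega=1,\qquad m_B/m_A\to Q(B|A)\quad\text{as }\varepsilon\downarrow0.$$

We write $\sim$ for asymptotic equivalence. For $j\le k$ and nonempty $X\in\mathcal A_j$, the additivity of $Q(\cdot|X)$ gives

$$\sum_{\omega\in\Omega_j,\ \omega\subseteq X}m_\omega\sim m_X.\tag{13}$$

Let $p(\varepsilon)\in\Delta$ be proportional to $(m_{C_1},\dots,m_{C_n})$. This curve has the form required in (iii). We show by induction on $j\le k$ that $P_{p(\varepsilon)}(X)\sim m_X$ for all nonempty $X\in\mathcal A_j$.

For the constituents, this follows from (13) with $X=\Omega$. By (13), it passes from the atoms of $\mathcal A_j$ to all its nonempty elements. For $j<k$, by comparing (3) with (12), it passes from these to the atoms of $\mathcal A_{j+1}$.

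Therefore, for every nonempty $X\in\mathcal A_k$,

$$\lim_{\varepsilon\downarrow0}P_{p(\varepsilon)}(X)=\lim_{\varepsilon\downarrow0}m_X=Q(X|\Omega)=\mathbb P(X).$$

The case $X=\emptyset$ is trivial. ∎

## References

[1] E. W. Adams, *The Logic of Conditionals*, Reidel, 1975.

[2] A. Bacon, Stalnaker's thesis in context, *Review of Symbolic Logic* 8 (2015) 131–163.

[3] L. Castronovo, T. Flaminio, L. Godo, G. Sanfilippo, Towards an algebraic and probabilistic setting for iterated Boolean conditionals, in: *Proc. ECSQARU 2025*.

[4] L. Castronovo, G. Sanfilippo, A probabilistic analysis of selected notions of iterated conditioning under coherence, *International Journal of Approximate Reasoning* 165 (2024) 109088; arXiv:2308.10338.

[5] G. Coletti, R. Scozzafava, *Probabilistic Logic in a Coherent Setting*, Kluwer, 2002.

[6] B. de Finetti, La logique de la probabilité, in: *Actes du Congrès International de Philosophie Scientifique*, Hermann, 1936.

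[7] T. Flaminio, A. Gilio, L. Godo, G. Sanfilippo, Compound conditionals as random quantities and Boolean algebras, in: *Proc. KR 2022*; arXiv:2204.14131.

[8] T. Flaminio, A. Gilio, L. Godo, G. Sanfilippo, On conditional probabilities and their canonical extensions to Boolean algebras of compound conditionals, *International Journal of Approximate Reasoning* 159 (2023) 108943.

[9] T. Flaminio, L. Godo, H. Hosni, Boolean algebras of conditionals, probability and logic, *Artificial Intelligence* 286 (2020) 103347.

[10] D. Geiger, C. Meek, B. Sturmfels, On the toric algebra of graphical models, *Annals of Statistics* 34 (2006) 1463–1492.

[11] A. Gilio, G. Sanfilippo, Conditional random quantities and compounds of conditionals, *Studia Logica* 102 (2014) 709–729.

[12] A. Gilio, G. Sanfilippo, Iterated conditionals and characterization of p-entailment, in: *Proc. ECSQARU 2021*; arXiv:2109.04776.

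[13] M. Goldszmidt, J. Pearl, Qualitative probabilities for default reasoning, belief revision, and causal modeling, *Artificial Intelligence* 84 (1996) 57–112.

[14] J. Y. Halpern, Lexicographic probability, conditional probability, and nonstandard probability, *Games and Economic Behavior* 68 (2010) 155–179.

[15] P. J. Hammond, Elementary non-Archimedean representations of probability for decision theory and games, in: P. Humphreys (Ed.), *Patrick Suppes: Scientific Philosopher*, Kluwer, 1994.

[16] M. Hild, W. Spohn, The measurement of ranks and the laws of iterated contraction, *Artificial Intelligence* 172 (2008) 1195–1218.

[17] S. Kaufmann, Conditionals right and left: probabilities for the whole family, *Journal of Philosophical Logic* 38 (2009) 1–53.

[18] E. Kohlberg, P. J. Reny, Independence on relative probability spaces and consistent assessments in game trees, *Journal of Economic Theory* 75 (1997) 280–313.

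[19] D. Lehmann, M. Magidor, What does a conditional knowledge base entail?, *Artificial Intelligence* 55 (1992) 1–60.

[20] D. Lewis, Probabilities of conditionals and conditional probabilities, *Philosophical Review* 85 (1976) 297–315.

[21] V. McGee, Conditional probabilities and compounds of conditionals, *Philosophical Review* 98 (1989) 485–541.

[22] E. Mossel, Y. Peres, New coins from old: computing with unknown bias, *Combinatorica* 25 (2005) 707–724.

[23] R. Paes Leme, J. Schneider, Note on finite-automata Bernoulli factories for rational functions, arXiv:2606.29595, 2026.

[24] G. Sanfilippo, A. Gilio, D. E. Over, N. Pfeifer, Probabilities of conditionals and previsions of iterated conditionals, *International Journal of Approximate Reasoning* 121 (2020) 150–173.

[25] W. Spohn, Ordinal conditional functions: a dynamic theory of epistemic states, in: W. L. Harper, B. Skyrms (Eds.), *Causation in Decision, Belief Change, and Statistics*, vol. II, Kluwer, 1988.

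[26] B. C. van Fraassen, Probabilities of conditionals, in: W. L. Harper, C. A. Hooker (Eds.), *Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science*, vol. I, Reidel, 1976.

[27] J. von Neumann, Various techniques used in connection with random digits, *National Bureau of Standards Applied Mathematics Series* 12 (1951) 36–38.
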